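# One output per molecule, one molecule per output: no locally keyed compositional encoder of fixed width has both

Claude

*Autonomous unpublished manuscript*

## Abstract

A compositional quantum encoder gives each atom a tensor and contracts one pair of wires per bond. Its output should be the same for every SMILES string of a molecule and different for different molecules. We prove that no fixed number of qubits per wire achieves both, whatever the gates, when each tensor is chosen from local data. For every wire dimension $d\ge2$ we construct two isomeric ethers on which all such writing-invariant encoders agree exactly. They have $22\cdot2^d-29$ heavy atoms, degree at most 3 and treewidth at most 8. Larger pairs also defeat counts of failed Bell outcomes, and keys computed by any fixed level of the Weisfeiler–Leman test.

The bound has the right order for encoders that treat each ring system as one word, with parameters that may depend on its level below the anchor atom. If no ring system carries more than $m\ge5$ substituents, the least dimension that separates all such molecules, of any size, lies between $\lceil\log_2m\rceil$ and $10\lceil\log_2m\rceil$. This is $\log_2\log_2m+O(1)$ qubits per wire. For atom-level words keyed by ring system and level, we prove the weaker upper bound $O(N\log N)$ on the dimension when ring systems have at most $N$ atoms.

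## 1 Introduction

Naik and Krishnan [1] carry the DisCoCat model of language [2] over to chemistry. Atoms become words, bonds become cups, and the result is read at one atom, the anchor. They find two defects. Words that read their wires in order give several outputs for one molecule, and coarse sharing of parameters gives one output for several molecules. Their symmetric KCZ word removes the first defect, and it shows no collision among about $2.7\times10^{10}$ pairs.

This leaves the basic design question open. With arbitrary gates, richer sharing and a few more qubits per wire, can an encoder be free of both defects on all molecules? If it cannot, how must its width grow? We prove three main results.

1. **No fixed width is enough.** Let a word depend on its atom, its ports, its ring system and the number of acyclic bonds between it and the anchor. For each $d\ge2$, one explicit pair of isomers has exactly equal outputs under every writing-invariant encoder of dimension $d$. The output state and the success rate both agree (Theorem 5).

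2. **The natural repairs fail too.** The source asks whether failed Bell outcomes, or a readout over many atoms, could help. If the record consists of writing-invariant outcome counts and the anchor's state, some pair still collides (Proposition 6). Keys supplied by the $k$-dimensional Weisfeiler–Leman test ($k$-WL) do not remove all collisions for any fixed $k$ (Proposition 7).

3. **For fragment-level words we find the width up to four qubits.** Give each ring system its own invariant tensor, which may depend on its level. When ring systems carry at most $m\ge5$ substituents, $\log_2\log_2m+O(1)$ qubits per wire are necessary and sufficient, however large the molecule is (Theorem 9). For atom-level words our upper and lower bounds do not match (Theorem 10).

Both bounds come from the valence limit, which forces the symmetry group of an anchored molecule to be solvable. We show that a solvable group acting on $m$ substituents can cause collisions in dimension about $\log_2m$, and that it causes none once the dimension is ten times larger. Every result is proved, and none relies on computation.

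## 2 Background and related work

**Completeness of tensor semantics.** Hasegawa, Hofmann and Plotkin [3] and Selinger [4] proved that different string diagrams are separated by some finite-dimensional interpretation. The dimension used grows with the diagram. Selinger records Paré's trace identity, which rules out dimension 2, and asks about other fixed dimensions. Their boxes have ordered legs. Our question concerns outputs that ignore this order, and we do not answer theirs.

**Collisions from symmetry.** Rotor constructions produce graphs with equal Tutte or Ising polynomials. Markström [5] reviews them, finds collisions for all spin models with two or three states, and conjectures collisions for any number of states.

When degrees are unbounded, there is a direct route to such collisions. Take a gadget whose symmetries induce exactly the even permutations of $d+1$ ports, and use the fact that an alternating form in $d+1$ vectors of $\mathbb C^d$ vanishes. Ivanov [6] uses gadgets with this symmetry in graph reconstruction, together with the observation that a repeated attachment hides an odd swap. Large alternating groups are not solvable, so this route is closed for molecules. Our replacement passes a parity along paired bonds, an idea taken from Cai, Fürer and Immerman [7].

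**Symmetry and independence.** The restriction that bounded degree places on automorphism groups is the basis of Luks's isomorphism algorithm [8]. Our upper bound uses Kruskal's notion of rank [9]; Lovitz and Petrov [10] study dependences among product tensors without a group action. We also use the theorem of Pálfy and Wolf [11, 12] that a solvable primitive permutation group of degree $n$ has order at most $n^{13/4}$.

**Quantum graph models.** Equivariant graph circuits were introduced in [13], and Raj et al. [14] place a family of quantum graph networks in the WL hierarchy. The limit studied here is a different one: the dimension of a single bond.

## 3 The encoders: from molecules to tensors

### 3.1 Molecules, branches and fragments

A *molecule* is a finite connected simple graph of maximum degree at most 4, with atom labels and bond types from fixed finite sets. It is *anchored* if one atom is marked. A *writing* is a SMILES string for it, with as many ring labels as needed. Cutting a bridge splits an anchored molecule into a *remainder* $C$, which holds the anchor, and a *branch* $x$. We then write the molecule as $C[x]$.

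Deleting all bridges leaves the *fragments*, which are the ring systems and the atoms outside rings. We use the following terms for a fragment.

- Its *entry* is the bridge leading towards the anchor. In the anchor's own fragment, the output wire plays this role.
- Its *sites* are its other bridges.
- Its *level* is the number of bridges between it and the anchor.
- Its *type* $R$ is its isomorphism class, with the entry and the sites kept as dangling bonds.

Let $K_R$ be the group of permutations of the sites induced by automorphisms of $R$. Two branches are isomorphic exactly when their top fragments have the same type $R$ and their assignments of smaller branches to sites lie in one $K_R$-orbit. The same holds for anchored molecules.

**Lemma 1 (see [8]).** Every $K_R$ is solvable.

*Proof.* Treat dangling bonds as pendant edges. Let $\Gamma_i$ consist of the automorphisms that fix every vertex within distance $i$ of the entry atom. Then $\Gamma_0$ is the whole group and the chain ends at the identity. Each $\Gamma_i/\Gamma_{i+1}$ embeds in a product of copies of $S_4$, one for the neighbours of each vertex at distance $i$. So $\Gamma_0$ and its quotient $K_R$ are solvable. ∎

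### 3.2 Words, keys and outputs

An atom has one *port* per bond. Its *local key* in a writing records:

- its label and whether it is the anchor;
- the type and level of its fragment;
- its ordered list of ports, each with its bond type, its role in the string (parent, child, ring opening or ring closure) and its role in the fragment (ring bond, entry or site).

**Definition (atom-level encoder).** An atom-level encoder of dimension $d$ assigns to each local key an arbitrary tensor with one leg $\mathbb C^d$ per port. The anchor has an extra output leg of any finite dimension. Contracting one cup per bond gives the output vector $F$. The encoder is *invariant* if all writings of each anchored molecule give the same output.

This covers the H3, H8, slot and typed schemes of [1], with any gates and $\log_2d$ qubits per port. Symmetric words, such as KCZ, give invariant encoders. We do not assume that invariance arises in this way.

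**Definition (fragment-level encoder).** A fragment-level encoder of dimension $d$ assigns to each type $R$ and level $t$ a $K_R$-invariant linear map
$$T_{R,t}:(\mathbb C^d)^{\otimes\,\mathrm{sites}(R)}\to\mathbb C^d .$$
At level 0 the target is the output space. The output is obtained by composing these maps along the bridges. Such an encoder is always invariant.

An encoder *separates* a class if non-isomorphic members have different outputs. Our lower bounds give equal vectors, and our upper bounds give non-parallel vectors in $\mathbb C^2$. They therefore hold whether or not the readout sees the norm.

## 4 What an encoder of fixed width loses

### 4.1 A ring system that records a parity

Fix $d\ge2$. Take the complete binary tree of height $d$, with root $o$ and leaves $1,\dots,2^d$ from left to right. For an automorphism $g$ and an internal node $w$, put $\sigma_w(g)=1$ if $g$ sends the left child of $w$ to a left child, and $\sigma_w(g)=-1$ otherwise. Since $\sigma_w(gh)=\sigma_{h(w)}(g)\,\sigma_w(h)$, the product $\prod_w\sigma_w$ is a homomorphism. Call $g$ *even* or *odd* according to its value.

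We build a ring system $R_d$ from carbon atoms and single bonds.

1. Each internal node $w$ gets two atoms $w^+$ and $w^-$, its *poles*.
2. If $w$ has height 1, then $w^+$ carries the site of its left leaf and $w^-$ the site of its right leaf.
3. If $w$ has height at least 2, with children $a$ and $b$, place $a^+,b^+,a^-,b^-$ at positions $0,3,6,9$ of a twelve-membered ring, and fill the other positions with new atoms. For $i\in\{1,2,4,5\}$, add an atom $p_i$ bonded to positions $i$ and $i+6$. Add an atom $q^+$ bonded to $p_1,p_4,w^+$, and an atom $q^-$ bonded to $p_2,p_5,w^-$. These 14 new atoms form the *core* of $w$.
4. Bond $o^+$ and $o^-$ to a new entry atom $e$. Give $o^-$ one further site, which always carries a methyl group.

The symmetries of the ring in step 3 that preserve its set of poles are $i\mapsto\pm i+3t$. Each extends uniquely to the core. Rotations preserve residues modulo 3, so they fix $q^+$ and $q^-$. Reflections exchange the residues 1 and 2, so they exchange $q^+$ and $q^-$.

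The graph $R_d$ is connected and has no bridge. Its number of atoms is
$$2(2^d-1)+14(2^{d-1}-1)+1=9\cdot2^d-15,$$
and each atom has at most three bonds, dangling bonds included. Deleting $q^\pm$ from a core leaves two hexagons. Bags consisting of $q^\pm$, the four lower poles and three hexagon atoms, linked along the tree by bags $\{q^\pm,w^\pm\}$, therefore show that the treewidth is at most 8.

Let $x_0,\dots,x_d$ be pairwise non-isomorphic branches, each attached by a single bond. For a labelling $f$ of the leaves by $\{0,\dots,d\}$, let $R_d[f]$ be the branch with $x_{f(s)}$ at leaf $s$.

**Lemma 2 (only even symmetries).** $R_d[f]\cong R_d[f']$ if and only if $f'=f\circ g$ for some even $g$.

*Proof.* An isomorphism restricts to an automorphism of $R_d$ that fixes $e$. The poles are exactly the atoms whose distance from $e$ is $1$ modulo 4. Removing them leaves $e$ and the cores as connected components. So cores go to cores of the same height. By distance, the atoms $q^\pm$, the upper poles and the twelve-membered ring go to their counterparts, and opposite poles on a ring stay opposite. The map therefore induces a tree automorphism $g$.

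Put $\epsilon_w=1$ if $w^+$ goes to $g(w)^+$, and $\epsilon_w=-1$ otherwise. At height 1 we have $\epsilon_w=\sigma_w(g)$. At greater height, view $a^\pm$ and $b^\pm$ as the points $(\pm1,0)$ and $(0,\pm1)$. The map between the rings is then a signed permutation matrix of determinant $\sigma_w(g)\epsilon_a\epsilon_b$. It sends $q^+$ to $q^+$ exactly when it is a rotation, so
$$\epsilon_w=\sigma_w(g)\,\epsilon_a\,\epsilon_b. \tag{1}$$
Hence $\epsilon_o=\prod_w\sigma_w(g)$. The methyl group forces $\epsilon_o=1$, so $g$ is even. It matches the labels because the $x_i$ are pairwise non-isomorphic.

Conversely, let $g$ be even. Define the signs by (1) and move the poles accordingly. Each map of four poles extends to the ring and its core, and (1) makes this extension agree with the upper poles. Finally, $\epsilon_o=1$. ∎

### 4.2 One linear relation forces a collision

Let $\rho(s)$ be the exponent of 2 in $s$. For $d=3$, this *ruler labelling* reads $0,1,0,2,0,1,0,3$. Write $f_{s\to i}$ for $f$ with the label of leaf $s$ changed to $i$.

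**Lemma 3 (the ruler is almost symmetric).** Only the identity automorphism fixes $\rho$. For $0\le i<j\le d$, some odd automorphism fixes $\rho_{2^j\to i}$.

*Proof.* Below a node of height $h$, the two halves carry the same labels in the same order, except at their last leaves. There the left half has label $h-1$ and the right half has a label at least $h$.

If $g$ is not the identity, take a highest node $w$ with $\sigma_w(g)=-1$. Then $g$ fixes $w$ and exchanges its halves. The halves have different largest labels, so $g$ does not fix $\rho$.

Leaf $2^j$ is the last leaf below a node of height $i+1$. Changing its label to $i$ makes the two halves of that node identical. The swap at this one node is odd and fixes the new labelling. ∎

**Lemma 4 (vanishing).** Let $\Psi$ map labellings to a vector space over any field. Suppose that

- (a) $\Psi(f)=0$ whenever some odd automorphism fixes $f$;
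- (b) there are scalars $c_0,\dots,c_d$, not all zero, with $\sum_ic_i\Psi(f_{s\to i})=0$ for all $f$ and $s$.

Then $\Psi(\rho)=0$.

*Proof.* Let $j$ be the largest index with $c_j\ne0$, and apply (b) to $f=\rho$ and $s=2^j$. The terms with $i<j$ vanish by (a) and Lemma 3. Since $\rho(2^j)=j$, only $c_j\Psi(\rho)$ remains. ∎

Let $\tau$ be the odd automorphism that exchanges leaves 1 and 2. If an odd $h$ fixes $f$, then $f\circ\tau=f\circ(h\tau)$ with $h\tau$ even. Lemma 2 thus gives
$$R_d[f]\cong R_d[f\circ\tau]\quad\text{whenever an odd automorphism fixes }f. \tag{2}$$
In contrast, Lemmas 2 and 3 show that
$$A=R_d[\rho]\qquad\text{and}\qquad A'=R_d[\rho\circ\tau]$$
are not isomorphic.

### 4.3 Invariance makes distinct molecules identical

Take $x_i$ to be the straight alkyl chain with $i+1$ carbons. Then $A'$ arises from $A$ by exchanging one methyl group with one ethyl group. Let $G_d$ be the ether $A$–O–$A$, and let $H_d$ be $A'$–O–$A'$. In both, oxygen is the only atom fixed by all automorphisms, so any anchor rule that depends only on the molecule must choose it.

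**Theorem 5 (no fixed width is enough).** Let $d\ge2$. The molecules $G_d$ and $H_d$ are non-isomorphic isomers with $22\cdot2^d-29$ heavy atoms, maximum degree 3 and treewidth at most 8. Every invariant encoder of dimension at most $d$, at atom or fragment level, satisfies
$$F(C[A])=F(C[A'])\quad\text{for every remainder }C.$$
In particular, $F(G_d)=F(H_d)$.

*Proof.* The chains in $A$ contain $\sum_s(\rho(s)+1)=2^{d+1}-1$ atoms. With $R_d$ and the extra methyl group, $A$ has $11\cdot2^d-15$ atoms, which gives the stated count.

Oxygen is the only atom whose removal leaves no component with more than half of the atoms. An isomorphism $G_d\to H_d$, even one that ignores labels, would therefore give $A\cong A'$, which is false.

Fix $C$. Choose a writing of $C[R_d[f]]$ that starts at the anchor and has a methyl group at every leaf. Obtain the writings for other $f$ by lengthening these groups in place. Keys outside the chains do not depend on $f$. Keys inside a chain depend only on its length, because all leaves have the same level.

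So the chain $x_i$ contracts to a vector $v_i\in\mathbb C^d$ that is the same at every leaf. The output is linear in the vector at each leaf. Both statements also hold for fragment-level encoders.

The $d+1$ vectors satisfy a non-trivial relation $\sum_ic_iv_i=0$. Hence
$$\Psi(f)=F(C[R_d[f]])-F(C[R_d[f\circ\tau]])$$
satisfies condition (b) of Lemma 4. It satisfies (a) by (2) and invariance. Thus $\Psi(\rho)=0$. For the ethers, replace the two copies of $A$ one at a time. ∎

The pair has 59 heavy atoms for one qubit per port and 323 for two. The first of these is a collision for both KCZ schemes of [1].

**Remark (approximate invariance).** Take any atom-level encoder of dimension $d\ge2$, and let $C$ be an anchored hydroxyl group. Suppose that any two writings of one molecule $C[R_d[f]]$ have outputs within distance $\varepsilon$. Renumber the chains so that $|c_d|$ is largest. Then
$$\Psi(\rho)=-\sum_{i<d}\frac{c_i}{c_d}\,\Psi(\rho_{2^d\to i}),$$
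and each term on the right compares two writings of one molecule. So two different isomers have outputs within $d\varepsilon$.

**Remark (weaker invariance).** Suppose we know only that all writings of each symmetric ether $E_f=R_d[f]$–O–$R_d[f]$, anchored at oxygen, give parallel outputs. Put $\Psi(f)=F(E_f)\wedge F(E_{f\circ\tau})$. At each leaf this is linear in $v_i^{\otimes4}$. By Lemma 4, $G_d$ and $H_d$ have parallel outputs whenever the fourth power of the encoder's dimension is at most $d$.

### 4.4 Failed outcomes and pooled readouts do not remove the collisions

Consider a more general experiment. Each atom prepares a pure or mixed state on its ports, each of dimension $d\ge2$, and on a private register. The two ports of every bond are measured jointly, and so is every private register except the anchor's. States and register measurements depend on local keys, and bond measurements on the bond type. Nothing is postselected.

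The *record* of a run lists how often each outcome occurred, together with the state left at the anchor.

**Proposition 6.** If the distribution of the record does not depend on the writing, then it is the same for $G_{d^2}$ and $H_{d^2}$. For the cup-free circuit of [1] with $L\ge1$ layers, followed by single-atom measurements chosen by local keys, the same holds for $G_{4^L}$ and $H_{4^L}$.

*Proof.* Give each outcome $\omega$ a variable $z_\omega$, and replace each measurement $\{M_\omega\}$ by the operator $\sum_\omega z_\omega M_\omega$. Tracing out everything except the anchor's register gives a matrix of polynomials. Its coefficients are the unnormalised anchor states for the possible counts, so it is equivalent to the distribution of the record.

A chain enters this matrix linearly, through a $d\times d$ matrix over the field $\mathbb C(z)$. The proof of Theorem 5 applies over that field, with $d^2$ in place of $d$.

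In the cup-free circuit each bridge carries $L$ controlled-phase gates, and each gate is a sum of two product operators. Expanding them in both the bra and the ket shows that a chain enters through a $2^L\times2^L$ matrix over $\mathbb C(z)$. ∎

No number of repeated runs can distinguish these pairs from such records.

### 4.5 Weisfeiler–Leman keys do not remove them either

**Proposition 7.** Fix $k\ge1$ and $d\ge2$. Enlarge each local key by the $k$-WL colours of the atom and of its neighbours in the anchored molecule. There are two non-isomorphic isomers that $k$-WL does not distinguish, and on which every invariant atom-level encoder of dimension $d$ with these keys agrees.

*Proof.* We use two known facts [7, 15]. First, $k$-WL equivalence of graphs, and of atoms in them, is characterised by a win for Duplicator in the bijective $(k+1)$-pebble game. Second, for any number of pebbles there are non-isomorphic connected vertex-coloured cubic graphs on which Duplicator wins.

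Take such a pair for $k+2$ pebbles, and encode the colours by pendant chains of different lengths. Leave one pair of pebbles on the ends of two chains, and put the dangling bonds there. This gives non-isomorphic branches $y_0,y_1$ of degree at most 4 that are equivalent in the $(k+1)$-pebble game with their entries marked.

Replacing $y_0$ by $y_1$ in any molecule preserves its $k$-WL class and the colour of every atom outside that branch. Duplicator plays the identity outside the branch and her winning strategy inside it.

Let $x_i$ be a path of $d$ carbons, entered at its first atom, with $y_1$ attached to the first $i$ atoms and $y_0$ to the others. It contains exactly $i$ branches isomorphic to $y_1$, so $x_0,\dots,x_d$ are pairwise non-isomorphic. Fix one writing of each, and use them in place of the alkyl chains.

In $C[R_d[f]]$, changing the label of one leaf changes no colour outside its branch. The even automorphisms are transitive on leaves, because for $d\ge2$ every leaf is fixed by an odd one. It follows that the keys inside a copy of $x_i$ depend neither on its leaf nor on the other labels. So $x_i$ again contracts to a single vector $v_i$, and the proof of Theorem 5 applies. ∎

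### 4.6 The same pairs defeat graph polynomials of finite rank

The *one-vertex connection matrix* of a graph parameter has rows and columns indexed by graphs with one marked vertex. Each entry is the value of the parameter on the graph obtained by identifying the two marks. This matrix has finite rank for every graph polynomial definable in monadic second-order logic with modular counting [16].

**Corollary 8.** Let a graph parameter take values in a field, and let its one-vertex connection matrix have finite rank. Then it does not separate the connected graphs of maximum degree 3 and treewidth at most 8.

*Proof.* Let the rank be at most $d\ge2$. The rows of the end-marked paths with $1,\dots,d+1$ edges are linearly dependent. This supplies condition (b) in the proof of Theorem 5, applied to the unlabelled graphs. ∎

## 5 How much width is enough

### 5.1 The size of the molecule does not matter

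Let $d^*(m)$ be the least dimension of a fragment-level encoder that separates all anchored molecules whose fragments have at most $m$ sites. This class contains arbitrarily large molecules, so even the finiteness of $d^*(m)$ needs proof.

**Theorem 9 (fragment-level width).** For $m\ge5$,
$$\lceil\log_2m\rceil\;\le\;d^*(m)\;\le\;10\lceil\log_2m\rceil .$$
The upper bound holds with pairwise non-parallel outputs on one qubit.

**Theorem 10 (atom-level width).** Let $N\ge21$, and consider all anchored molecules whose ring systems have at most $N$ atoms. An invariant atom-level encoder that separates them has dimension greater than $\log_2(N/9)$. There is one of dimension $40N\lceil\log_24N\rceil$, with pairwise non-parallel outputs on one qubit.

Both lower bounds follow from Theorem 5, because $R_d$ has $2^d+1$ sites and $9\cdot2^d-15$ atoms. Take $d=\lceil\log_2m\rceil-1$ for the first and $d=\lfloor\log_2((N+15)/9)\rfloor$ for the second.

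For the upper bounds, Section 4 shows that it is not enough to keep the vectors of different branches distinct. We keep every $d$ of them linearly independent. This property must pass through a fragment with no loss, since any loss would accumulate from level to level.

### 5.2 Solvable symmetry preserves independence

A family $(v_\ell)_{\ell\in\Lambda}$ in a complex vector space is *$d$-independent* if any $d$ or fewer of its members are linearly independent. For a labelling $f:\Omega\to\Lambda$ of a finite set, put $v_f=\bigotimes_{s\in\Omega}v_{f(s)}$. The *content* of $f$ is its multiset of labels.

Let $K$ be a permutation group on $\Omega$. For a $K$-orbit $O$ of labellings, let $v_O$ be the mean of $v_f$ over $O$. Call $K$ *$d$-safe* if the family $(v_O)$ is $d$-independent whenever $(v_\ell)$ is.

**Theorem 11.** Let $m\ge5$ and $d\ge10\lceil\log_2m\rceil$. Every solvable permutation group on at most $m$ points is $d$-safe.

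Fix a $d$-independent family. A *short relation* for $K$ is a linear relation among between 1 and $d$ vectors $v_O$, with every coefficient non-zero. It *involves* the labellings in these orbits. We use two observations repeatedly.

**(P) Pairing.** If $K\le W$ and $W$ is $d$-safe, then a short relation for $K$ involves at most $d/2$ orbits of $W$.

To see this, average the relation over $W$. The coefficients within each $W$-orbit must sum to zero, so each such orbit contains at least two of the $K$-orbits.

*Lists for $f$* are sets $L_s\subseteq\Lambda\setminus\{f(s)\}$, one for each $s\in\Omega$. They *catch* a labelling $g$ if $g(s)\in L_s$ for some $s$.

**(L) Isolation.** If a short relation involves $f$, then no lists for $f$, each of size at most $d-1$, catch all the other labellings involved.

Otherwise, use $d$-independence to choose at each $s$ a functional that is 1 on $v_{f(s)}$ and 0 on the listed vectors. Their tensor product sends the relation to a non-zero number, a contradiction.

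A set $\Lambda_0$ of labels defines the lists $\Lambda_0\setminus\{f(s)\}$. These miss $g$ exactly when
$$g^{-1}(\ell)\subseteq f^{-1}(\ell)\quad\text{for all }\ell\in\Lambda_0. \tag{3}$$
If $g$ has the content of $f$, these inclusions are equalities. All labellings of any other given content are caught by a single label, namely one that occurs more often there than in $f$.

**Lemma 12 (safe groups).**

- (a) Every full symmetric group is $d$-safe.
- (b) Every permutation group $Q$ with $\log_2(d|Q|)\le d/2$ is $d$-safe.
- (c) Direct products, acting on disjoint unions, and wreath products, acting on blocks, of $d$-safe groups are $d$-safe.

*Proof.* (a) Orbits are contents $\mu$, and $v_O$ corresponds to $\prod_\ell v_\ell^{\mu(\ell)}$ in the symmetric algebra. Take $r\le d$ different contents. Choose a set $\Lambda_0$ of at most $r-1$ labels whose multiplicities distinguish them. This is possible because each added label can be chosen to split a class of contents not yet distinguished, as in Bondy's theorem [17].

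Extend $(v_\ell)_{\ell\in\Lambda_0}$ to a basis, and regard the basis vectors as variables. By $d$-independence, each other $v_\ell$ has a non-zero part $v'_\ell$ in the remaining variables. The part of our product of lowest degree in the $\Lambda_0$-variables is
$$\prod_{\ell\in\Lambda_0}v_\ell^{\mu(\ell)}\prod_{\ell\notin\Lambda_0}(v'_\ell)^{\mu(\ell)}.$$
These polynomials are non-zero and have different multidegrees in the $\Lambda_0$-variables. So the terms of least degree in a non-trivial relation cannot cancel.

(b) Suppose there is a short relation. By (a) and (P), it involves at most $d/2$ contents. Fix one of them. At most $d|Q|$ of the labellings involved have this content.

While more than one of these remains, choose a label $\ell$ for which the sets $g^{-1}(\ell)$ are not all equal. Group the remaining labellings by this set and keep the smallest group. After at most $\log_2(d|Q|)\le d/2$ steps, a single labelling $f$ is left.

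Add one label for each other content. We have now chosen at most $d-1$ labels, and by (3) their lists catch everything involved except $f$. This contradicts (L).

(c) For a direct product of two groups, the orbit means are products $u\otimes u'$ of members of two $d$-independent families. Among at most $d$ such products, any one is isolated by a product functional that kills the other first factors and the other second factors.

For $W_0\wr Q$, give each block its $W_0$-orbit as a new label. The orbit means of $W_0\wr Q$ are then the $Q$-orbit means formed from the family of $W_0$-orbit means, and that family is $d$-independent. ∎

A solvable group can have exponential order, so (b) does not apply to it directly. The next lemma shows that the lists can still be kept short.

**Lemma 13 (short lists).** Let $W=Q_1\wr\dots\wr Q_h$, and let $f,f_1,\dots,f_r$ be labellings. There are lists for $f$, each of size at most
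$$r+\sum_{i=1}^h\log_2|Q_i|,$$
that catch every labelling other than $f$ in the $W$-orbits of $f,f_1,\dots,f_r$.

*Proof.* First let $W=Q$ be a single group. Add labels to $\Lambda_0$ until the subgroup preserving every set $f^{-1}(\ell)$, $\ell\in\Lambda_0$, equals the stabiliser $S$ of $f$. Each label can be chosen to make this subgroup strictly smaller, so at most $\log_2|Q|$ are needed. By (3), the rest of the orbit of $f$ is now caught.

Each further orbit needs at most one more label. This is clear if its content differs from that of $f$. Otherwise, suppose some $g$ in it is not yet caught. By (3), every uncaught member of the orbit is $g\circ\pi$ with $\pi\in S$. Choose $\ell$ with $g^{-1}(\ell)\ne f^{-1}(\ell)$. Since $S$ preserves $f^{-1}(\ell)$, the same inequality holds for every such $g\circ\pi$. Adding $\ell$ catches them all.

Now let $W=W_0\wr Q_h$. Label each block by the $W_0$-orbit of its labelling, so that every $g$ gives a labelling $\bar g$ of the blocks. Apply the single-group case to $\bar f,\bar f_1,\dots,\bar f_r$. Each block $B$ receives a list of at most $r+\log_2|Q_h|$ orbits of $W_0$. Inside $B$, apply the induction hypothesis to $f|_B$ and to representatives of these orbits. The resulting lists have the stated size.

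Let $g\ne f$ lie in one of the given $W$-orbits. If $\bar g\ne\bar f$, then some $g|_B$ lies in a listed orbit and is caught. If $\bar g=\bar f$, then some $g|_B$ differs from $f|_B$ but lies in its $W_0$-orbit, and is caught as well. ∎

*Proof of Theorem 11.* Put $\kappa=\lceil\log_2m\rceil\ge3$. We have $\log_2(10\kappa)\le\frac74\kappa$, and $d/2-\log_2d$ is increasing for $d\ge3$. Hence
$$\log_2d+\tfrac{13}4\kappa\le d/2. \tag{4}$$

Let $K$ be solvable. A transitive group embeds in the wreath product of the group induced on a maximal block with the primitive group induced on the set of blocks [18]. Iterating this on each orbit gives $K\le W$, where $W$ is a direct product of groups $Q_1\wr\dots\wr Q_h$. Each $Q_i$ is primitive and solvable, and within one factor the degrees multiply to at most $m$. By the Pálfy–Wolf bound, each factor satisfies
$$\sum_i\log_2|Q_i|\le\tfrac{13}4\kappa .$$

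By (4) and Lemma 12(b), every $Q_i$ is $d$-safe. By Lemma 12(c), so is $W$.

Suppose $K$ has a short relation. By (P), it involves at most $d/2$ orbits of $W$. Choose a labelling $f$ involved, and apply Lemma 13 to each factor of $W$. Any other labelling involved differs from $f$ on the points of some factor, and is caught there. The lists have size at most
$$d/2-1+\tfrac{13}4\kappa\le d-1,$$
which contradicts (L). ∎

### 5.3 From independence to encoders

*Proof of the upper bound in Theorem 9.* Let $d=10\lceil\log_2m\rceil$. For each type $R$, level $t$ and output coordinate $i$, take a scalar $\lambda_{R,t,i}$ and, for each site $s$, a functional $\phi_{R,t,i,s}$ on $\mathbb C^d$. Define
$$T_{R,t}(u)_i=\lambda_{R,t,i}\Big(\bigotimes_s\phi_{R,t,i,s}\Big)(\bar u), \tag{5}$$
where $\bar u$ is the mean of $u$ over $K_R$. At level 0 we use two coordinates.

Take $r\le d$ different branches at a level $t\ge1$, or $r=2$ different anchored molecules at level $t=0$. We claim that the determinant of the first $r$ coordinates of their vectors is a non-zero polynomial in the parameters. We use induction on the largest height of their fragment trees.

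Only finitely many smaller branches are attached to their top fragments, and none in the base case. By induction, we can fix the parameters at levels greater than $t$ so that the vectors of these smaller branches are $d$-independent.

Each of the $r$ objects then determines an orbit mean $u_j$ in the direct sum, over the types $R$ that occur, of the spaces $(\mathbb C^d)^{\otimes\,\mathrm{sites}(R)}$. Different objects have different types or different $K_R$-orbits. By Lemma 1 and Theorem 11, the vectors $u_1,\dots,u_r$ are linearly independent.

Row $i$ of the matrix is obtained by applying coordinate $i$ of (5) to $u_1,\dots,u_r$. The functionals available for this coordinate span the dual of the direct sum, so the available rows span $\mathbb C^r$. Different rows use different parameters, and we can choose them to form a basis. This proves the claim.

There are countably many such polynomials. Independent Gaussian parameters make all of them non-zero with probability one. At level 0, this says that the outputs are pairwise non-parallel. ∎

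*Proof of the upper bound in Theorem 10.* Each fragment has at most $4N$ sites. Take the encoder (5) with $d=10\lceil\log_24N\rceil$, and fix a model copy of each type $R$. A ring port has one basis vector for each pair consisting of a directed ring bond of the model and an index $i\le d$. There are at most $4Nd$ such pairs.

The word of an atom is a sum over three choices: an index $i$, a model atom with the same label, and a bijection $\beta$ from the atom's ports to those of the model atom that preserves bond types and roles in the fragment. Each term places

- the basis vector $(\beta(p),i)$ on each ring port $p$;
- the functional $\phi_{R,t,i,\beta(p)}$ on each site port $p$;
- $\lambda_{R,t,i}$ times the $i$th basis vector on the entry, if the atom carries it.

This word depends only on the local key.

Contract each ring bond with the symmetric bilinear form that pairs a directed model bond with its reverse and requires equal indices $i$. This form is non-degenerate, so over $\mathbb C$ a change of basis turns it into the usual cup.

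A surviving term has one index $i$ throughout the fragment, and it defines a locally bijective map from the fragment to its model. Both graphs are connected and have the same size, so this map is an isomorphism. Each isomorphism occurs once for each $i$. The fragment therefore computes a positive multiple of (5), whatever the writing. ∎

## 6 Discussion

**Where the information is lost.** The lower bound uses only the dimension of acyclic bonds. Wider ring bonds and deeper circuits inside a ring system cannot avoid it. The upper bounds show that the needed width is controlled by single ring systems. With level-dependent words, joining more ring systems by bridges costs nothing further.

**What is new, and what is borrowed.** Parity gadgets, the solvability in Lemma 1, the wreath-product embedding and the Pálfy–Wolf bound are known. We add two things. The ruler labelling turns any linear relation among branches into an exact collision at bounded valence. Theorem 11 shows that averaging over a solvable group loses no independence above a logarithmic threshold.

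**Scope and limitations.** Our molecules obey the valence rules, but we make no claim that they can be synthesised, and we ignore stereochemistry. The lower bound does not apply to order-dependent words run only on a canonical SMILES, where a classical algorithm supplies the invariance. Proposition 6 covers outcome counts, and not records that tie each outcome to its place in the known graph. The upper bounds use separate parameters for each fragment type and level, and they give exact separation with no bound on the number of runs.

Three questions are left open. The first is whether the dependence on level can be dropped. The second is whether a fixed width suffices for all planar molecules, since the ring systems $R_d$ are not planar. The third is where the atom-level dimension lies between the two bounds of Theorem 10.

## 7 Conclusion

With local keys and a fixed number of qubits per wire, every compositional molecular encoder has one of the two defects identified in [1]. Either some molecule receives several outputs, or two molecules receive the same one. For fragment-level words with level-dependent parameters, removing both defects takes $\log_2\log_2m+O(1)$ qubits per wire, where $m$ bounds the number of substituents on one ring system.

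## References

1. G. S. Naik and A. Krishnan. One molecule, many outputs; many molecules, one output: exact diagnostics for atom-level compositional quantum encoders. arXiv:2611.15092 (2026).
2. B. Coecke, M. Sadrzadeh and S. Clark. Mathematical foundations for a compositional distributional model of meaning. *Linguistic Analysis* 36 (2010).
3. M. Hasegawa, M. Hofmann and G. Plotkin. Finite dimensional vector spaces are complete for traced symmetric monoidal categories. *LNCS* 4800 (2008), 367–385.
4. P. Selinger. Finite dimensional Hilbert spaces are complete for dagger compact closed categories. *Log. Methods Comput. Sci.* 8(3) (2012).
5. K. Markström. From the Ising and Potts models to the general graph homomorphism polynomial. arXiv:1401.6335 (2014).
6. S. Ivanov. Nonisomorphic graphs can share an arbitrarily large fraction of their vertex-deleted cards. arXiv:2608.11930 (2026).
7. J.-Y. Cai, M. Fürer and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12 (1992), 389–410.
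8. E. M. Luks. Isomorphism of graphs of bounded valence can be tested in polynomial time. *J. Comput. System Sci.* 25 (1982), 42–65.
9. J. B. Kruskal. Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra Appl.* 18 (1977), 95–138.
10. B. Lovitz and F. Petrov. A generalization of Kruskal's theorem on tensor decomposition. arXiv:2103.15633 (2021).
11. P. P. Pálfy. A polynomial bound for the orders of primitive solvable groups. *J. Algebra* 77 (1982), 127–137.
12. T. R. Wolf. Solvable and nilpotent subgroups of $GL(n,q^m)$. *Canad. J. Math.* 34 (1982), 1097–1111.
13. P. Mernyei, K. Meichanetzidis and İ. İ. Ceylan. Equivariant quantum graph circuits. *ICML* (2022).
14. S. Raj, B. Coyle, L. Monbroussou, A. J. Ferreira-Martins, R. M. S. Farias and E. Kashefi. Scalable message-passing quantum graph neural networks in the Weisfeiler–Leman hierarchy. arXiv:2606.26873 (2026).
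15. L. Hella. Logical hierarchies in PTIME. *Inform. and Comput.* 129 (1996), 1–19.
16. T. Kotek and J. A. Makowsky. Connection matrices and the definability of graph parameters. *Log. Methods Comput. Sci.* 10(4) (2014).
17. J. A. Bondy. Induced subsets. *J. Combin. Theory Ser. B* 12 (1972), 201–202.
18. J. D. Dixon and B. Mortimer. *Permutation Groups*. Springer (1996), Section 2.6.
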